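# Monotone splittings, error bounds and Newton's method for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** B-Nekrasov matrices are sums of a nonsingular M-matrix and a nonnegative matrix of rank at most one. We prove that deciding whether a matrix is such a sum is NP-hard. We then introduce the wider family of monotone splittings. Their existence can be decided in polynomial time, and a matrix that has one has a best one, whose M-matrix part dominates that of every other. For matrices with a monotone splitting, we obtain an error bound for the linear complementarity problem, and we prove that the Newton-min method reaches the exact solution in $O(n^2)$ steps from any starting point. For suitable B-Nekrasov problems and starting points it takes $\Omega(n^2/\log n)$ steps.

**Keywords** Error bounds · Linear complementarity problems · B-Nekrasov matrices · M-matrices · Newton's method · Policy iteration

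**Mathematics Subject Classification** 90C33 · 90C31 · 90C60 · 15B48

## 1 Introduction

Given a real $n\times n$ matrix $A$ and $q\in\mathbb R^n$, the linear complementarity problem $LCP(A,q)$ asks for a vector $x$ with

$$r(x):=\min(x,Ax+q)=0, \tag{1}$$

the minimum being taken componentwise. When $A$ is a P-matrix, that is, when its principal minors are positive, there is exactly one solution $x^*$ (see [7]). Throughout the paper, $D=\mathrm{diag}(d_i)$ with $0\le d_i\le1$, and $A_D:=I-D+DA$. Chen and Xiang proved in Theorem 2.3 of [6] that, for a P-matrix,

$$\|x-x^*\|_\infty\le\beta(A)\|r(x)\|_\infty,\qquad \beta(A):=\max_D\|A_D^{-1}\|_\infty. \tag{2}$$

Outside the class of H-matrices, many estimates of $\beta(A)$ start from the decomposition

$$A=B^++r^+e^T,\qquad r_i^+:=\max\{0,a_{ij}\mid j\ne i\}, \tag{3}$$

where $e=(1,\dots,1)^T$, and impose a condition that makes $B^+$ a nonsingular M-matrix. This is done for B-matrices ([10], [11]), for MB-matrices ([5]) and for the B-Nekrasov matrices of García-Esnaola and Peña ([12], see also [15]). For $B_\pi^R$-matrices ([17]), $e$ is replaced by another positive vector. In all these results, a nonnegative matrix of rank one is removed from $A$ by a prescribed rule. One would like to know whether there is a best way of splitting $A$, and whether it can be found.

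We show that the answer depends on which matrices may be removed. With rank one, even the existence of a splitting is NP-hard to decide (Theorem 1). However, rank-one splittings have a monotonicity property that makes sense for every rank. If a matrix has a splitting with this property, then it has a best one (Theorem 2), and both existence and computation take polynomial time (Corollary 1).

The best splitting gives an error bound (Theorem 3) that is exact for M-matrices. For B-Nekrasov matrices, it is at most $n/(n-1)$ times the bounds of [12] and [15], and it can be smaller by an arbitrarily large factor. It is more expensive to evaluate than those bounds.

Our main application concerns Newton's method for (1). This method ends in $O(n)$ steps for M-matrices (see [4]), converges for hidden Minkowski matrices (see [1]), and may cycle for P-matrices ([2]). We prove that it ends in at most $(n+1)(n+2)/2+1$ steps whenever $A$ has a monotone splitting, which need not be known (Theorem 4). The exponent 2 cannot be lowered, even for B-Nekrasov matrices (Theorem 5). Other polynomial algorithms apply to these problems (see [18], [19]), but we know of no earlier polynomial bound for Newton's method on B-matrices or B-Nekrasov matrices. As a consequence, policy iteration for discounted restart problems takes $O(n^2)$ steps, whatever the discount factor.

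Section 2 studies the splittings. Section 3 contains the error bound and some examples. Section 4 is devoted to Newton's method.

## 2 Monotone splittings

Let $n\ge2$. Inequalities between vectors or matrices are entrywise. A *Z-matrix* is a real square matrix with no positive entry outside the diagonal. By an *M-matrix* we always mean a nonsingular one, that is, a Z-matrix with nonnegative inverse. We use the following standard facts (see Chapter 6 of [3]).

- A Z-matrix $M$ is an M-matrix if and only if $Mw>0$ for some $w>0$. In this case $M$ is a P-matrix, and $M^T$, every $M_D$ and every principal submatrix of $M$ are M-matrices.
- A Z-matrix that is bounded below by an M-matrix is an M-matrix.
- A Z-matrix with leading block $I$ is an M-matrix if and only if the Schur complement of that block is an M-matrix.

We also need a comparison principle for M-matrices:

$$\min(z,Mz+q)\le\min(z',Mz'+q)\quad\Longrightarrow\quad z\le z'. \tag{4}$$

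To see it, choose $D$ so that the left minimum equals $M_Dz+Dq$. Then $M_Dz\le M_Dz'$, and $M_D^{-1}\ge0$.

A matrix $B$ with nonzero diagonal entries is a *Nekrasov matrix* if $|b_{ii}|>h_i(B)$ for every $i$, where

$$h_i(B):=\sum_{j<i}|b_{ij}|\frac{h_j(B)}{|b_{jj}|}+\sum_{j>i}|b_{ij}|.$$

Following [12], $A$ is *B-Nekrasov* if the matrix $B^+$ of (3) is Nekrasov and has positive diagonal. Then $B^+$ is an M-matrix (see the proof of Proposition 1 of [12]).

**Definition 1** Let $A=M+C$, where $M$ is an M-matrix. We call this a *rank-one splitting* if $C=uv^T$ with $u,v\ge0$. We call it a *monotone splitting* if, for every $D$, the matrix $A_D$ is nonsingular and

$$CA_D^{-1}\ge0. \tag{5}$$

Taking $D=0$ in (5) gives $C\ge0$. A matrix with a monotone splitting is a P-matrix. Indeed, $\det A_D$ never vanishes and equals 1 at $D=0$, and its values at the other vertices of $[0,1]^n$ are the principal minors of $A$. Hence the next result contains the criterion for P-matrices in Corollary 2.4 of [20].

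**Proposition 1** *Every rank-one splitting is monotone. The inverse of an M-matrix also has a monotone splitting.*

*Proof* If $A=M+uv^T$, then $A_D=M_D+Duv^T$. By the Sherman–Morrison formula, $A_D$ is nonsingular and

$$v^TA_D^{-1}=\frac{v^TM_D^{-1}}{1+v^TM_D^{-1}Du}\ge0. \tag{6}$$

If $A=Y^{-1}$ with $Y$ an M-matrix, then $A_DY=Y_{I-D}$ is an M-matrix. For $0<\varepsilon\le1/\max_iy_{ii}$ we get $(A-\varepsilon I)A_D^{-1}=(I-\varepsilon Y)Y_{I-D}^{-1}\ge0$, so we can take $M=\varepsilon I$. ∎

*Remark 1* Let $A$ be the direct sum of two copies of the $3\times3$ matrix $I+ee^T$. It is the inverse of an M-matrix and it is not an H-matrix. It has no rank-one splitting either. If $A-uv^T$ is a Z-matrix, then $(u_1v_1)(u_2v_2)=(u_1v_2)(u_2v_1)\ge1$, so $u_iv_i\ge1$ for some $i$ in the first block. Likewise $u_jv_j\ge1$ for some $j$ in the second block. The principal minor of $A-uv^T$ on $\{i,j\}$ is then $4-2u_iv_i-2u_jv_j\le0$.

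Let us show that rank-one splittings are hard to find, even for matrices known to be P-matrices.

**Theorem 1** *It is NP-hard to decide whether a rational matrix has a rank-one splitting. This remains true for H-matrices with positive diagonal entries.*

*Proof* It is NP-complete to decide whether a simple graph on $m$ vertices has a cut with at least $k$ edges ([13]). We may assume that $m\ge7$ and $1\le k\le m^2/4$. Let $L$ be the Laplacian matrix of the graph, and put

$$\eta=\frac1{3m},\qquad \tau=3m-4\eta(k-1),\qquad T=\tau(I+\eta L)^{-1},\qquad P=2I+ee^T,$$

$$A=\begin{pmatrix}I&P\\-I&T-P\end{pmatrix}.$$

Note that $2m+4<\tau\le3m$. The matrix $Q=(I+\eta L)^{-1}$ is nonnegative and symmetric, and $Qe=e$. From $Q=I-\eta LQ$ we get $q_{ij}\le\eta$ for $i\ne j$. Hence $T-P$ is a Z-matrix with row sums $\tau-m-2>m+2$. Multiplying the first $m$ columns of $A$ by $\tau/2$ makes it strictly diagonally dominant. So $A$ is an H-matrix with positive diagonal.

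Suppose that $A$ has a rank-one splitting. We may decrease its rank-one term as long as the other term remains a Z-matrix. So we may assume that the rank-one term vanishes outside the upper right block, where it equals $uv^T\ge P$. Then $u,v>0$, and we normalize so that $\min_iu_i=1$. It follows that $v_j\ge\max\{1,3/u_j\}$. The vectors given by $u_i'=\min\{u_i,3\}$ and $v_i'=3/u_i'$ satisfy $P\le u'v'^T\le uv^T$.

Taking a Schur complement, we conclude that $A$ has a rank-one splitting if and only if the Z-matrix $T-uv^T$ is an M-matrix for some $u\in[1,3]^m$, with $v_i=3/u_i$. For such $u$ we have $Lu\ge-2me$, so $T^{-1}u=(u+\eta Lu)/\tau>0$. Moreover,

$$(T-uv^T)\,T^{-1}u=(1-v^TT^{-1}u)\,u.$$

Therefore $T-uv^T$ is an M-matrix if and only if $v^TT^{-1}u<1$. Finally,

$$\tau\,v^TT^{-1}u=3m-3\eta\sum_{\text{edges }\{i,j\}}\Big(\frac{u_i}{u_j}+\frac{u_j}{u_i}-2\Big).$$

The sum is convex in each $u_i$, so it attains its maximum on $\{1,3\}^m$. There it equals $4/3$ times the size of the corresponding cut. If $\mu$ is the size of a largest cut, a rank-one splitting thus exists if and only if $3m-4\eta\mu<\tau$, that is, $\mu\ge k$. ∎

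Monotone splittings behave differently. We first collect some of their properties.

**Lemma 1** *Let $A=M+C$ be a monotone splitting. Then:*

*(i) $A_D^{-1}\le M_D^{-1}$ for every $D$.*

*(ii) There is a vector $c>0$ such that $c^TA_D^{-1}>0$ for every $D$.*

*(iii) $A_{JJ}=M_{JJ}+C_{JJ}$ is a monotone splitting for every nonempty index set $J$.*

*Proof* From $A_D=M_D+DC$ we obtain

$$A_D^{-1}=M_D^{-1}-M_D^{-1}D\,CA_D^{-1},$$

which gives (i). Since $M_DM^{-1}=(I-D)M^{-1}+D\ge D$, we have $M_D^{-1}D\le M^{-1}$. Hence $(I+M^{-1}C)A_D^{-1}\ge M_D^{-1}$, and (ii) holds with $c^T=e^T(I+M^{-1}C)$.

For (iii), let $d_i=0$ for $i\notin J$. The columns of $A_D^{-1}$ indexed by $J$ vanish outside $J$, and on $J$ they form the inverse of $(A_D)_{JJ}$. So the $(J,J)$ block of (5) is the required inequality. ∎

We now construct the best splitting in two steps. First, we look for a matrix $X=(x_{ij})$ such that

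$$x_{jj}=1,\qquad \max\{x_{ij},(AX)_{ij}\}=0\quad(i\ne j). \tag{7}$$

With $J=\{1,\dots,n\}\setminus\{j\}$, the second condition says that $-X_{Jj}$ solves $LCP(A_{JJ},-A_{Jj})$. So $X$ exists and is unique when $A$ is a P-matrix. Both $X$ and $AX$ are Z-matrices.

Second, suppose that $X$ is an M-matrix, and let

$$K:=\{c\in\mathbb R^n\mid X^Tc\ge0\}.$$

All vectors of $K$ are nonnegative. Let $\bar a^i$ be the vector with components $a_{ij}$ for $j\neq i$ and $0$ for $j=i$. Define $c^i$ by

$$\min(c^i-\bar a^i,\;X^Tc^i)=0. \tag{8}$$

This is a linear complementarity problem in $c^i-\bar a^i$ with the M-matrix $X^T$. By (4), $c^i$ is the least vector of $K$ that bounds the off-diagonal entries of row $i$ of $A$ from above. Let $C^*$ be the matrix with rows $(c^i)^T$, and let $M^*:=A-C^*$, which is a Z-matrix.

Decomposition (3) results from the same rule if $K$ is replaced by the nonnegative multiples of $e$. The difference is that $K$ is adapted to $A$.

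**Theorem 2** *A real matrix $A$ has a monotone splitting if and only if (7) holds for an M-matrix $X$ and the resulting $M^*$ is an M-matrix. In this case:*

*(i) $A=M^*+C^*$ is a monotone splitting.*

*(ii) $M^*\ge M$ for every monotone splitting $A=M+C$, and in particular for every rank-one splitting.*

*(iii) $K=\{c\mid c^TA_D^{-1}\ge0\text{ for every }D\}$.*

*Proof* By (7), column $j$ of $X$ satisfies $A_DXe_j=e_j$ for some $D$ with entries 0 and 1 and with $d_j=0$. We use this in both directions.

Assume that $X$ and $M^*$ are M-matrices. Take $w>0$ with $M^*w>0$, and let $\xi=X^{-1}w>0$. For every $D$, the matrix $A_DX=(I-D)X+DAX$ is a Z-matrix. Since $C^*\ge0$,

$$A_DX\xi=A_Dw\ge M_D^*w>0.$$

So $A_DX$ is an M-matrix. Hence $A_D$ is nonsingular and

$$X^{-1}A_D^{-1}\ge0. \tag{9}$$

If $c\in K$, then $c^TA_D^{-1}=(c^TX)(X^{-1}A_D^{-1})\ge0$. This proves (i) and one inclusion of (iii). The other inclusion follows from the first paragraph.

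Conversely, let $A=M+C$ be a monotone splitting. Then $A$ is a P-matrix, so $X$ exists, and each of its columns is a column of some $A_D^{-1}$. By Lemma 1 (ii), $X^Tc>0$ for some $c>0$, so $X$ is an M-matrix. By (5), $CX\ge0$, so the rows of $C$ belong to $K$. They bound the off-diagonal entries of the rows of $A$ because $M$ is a Z-matrix. By minimality, $C^*\le C$. Thus $M^*\ge M$, and $M^*$ is an M-matrix. This also proves (ii). ∎

*Remark 2* P-matrices $A$ for which $X$ and $AX$ are Z-matrices for some M-matrix $X$ belong to the theory of hidden Minkowski matrices (see [7], [18]). The cone in (iii) is, up to its boundary, the cone of $n$-step vectors of $A^T$ of Pang and Chandrasekaran [19], and its simplicial form is due to Morris and Lawrence [16]. What we add is the use of this cone to split $A$.

## 3 Error bounds for linear complementarity problems

Lemma 1 (i) bounds the entries of $A_D^{-1}$ from above. Combined with (9), it also bounds them from below.

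**Theorem 3** *Let $A$ have a monotone splitting, and let $X$ and $M^*$ be as in Theorem 2. Let $G=(g_{ij}):=X^{-1}$, and let $w$ be the solution of $\min(w,M^*w)=e$. Then*

$$\beta(A)\le E(A):=\max_k\frac{(Gw)_k}{g_{kk}}, \tag{10}$$

*with equality if $A$ is an M-matrix. Moreover, every rank-one splitting $A=M+uv^T$ with $v>0$ satisfies*

$$E(A)\le\frac{\sum_jv_j}{\min_jv_j}\,\beta(M). \tag{11}$$

*Proof* The vector $w$ is well defined, since $w-e$ solves $LCP(M^*,M^*e-e)$. Also, $G\ge0$ and $g_{kk}>0$. Fix $D$, and put $Z=A_D^{-1}$ and $H=(M_D^*)^{-1}\ge0$. We have $Z\le H$ by Lemma 1, and $GZ\ge0$ by (9). Hence

$$g_{kk}h_{kl}\ \ge\ g_{kk}z_{kl}\ \ge\ -\sum_{j\ne k}g_{kj}z_{jl}\ \ge\ -\sum_{j\ne k}g_{kj}h_{jl},$$

and so $g_{kk}|z_{kl}|\le(GH)_{kl}$. Since $M_D^*w\ge e$, we have $He\le w$. Summing over $l$ gives (10).

If $A$ is an M-matrix, then $X=I$ and $M^*=A$. Besides, $w=A_D^{-1}e$ for some $D$, so $E(A)=\|w\|_\infty\le\beta(A)$.

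For (11), let $\min(w',Mw')=e$. As above, $\|w'\|_\infty\le\beta(M)$. By Theorem 2 (ii), $M^*w'\ge Mw'\ge e$, so $w\le w'$ by (4). By (6) and Theorem 2 (iii), $v\in K$. Fix $k$, let $J$ be the set of the remaining indices, and put

$$c=v-\frac{v_k}{g_{kk}}G^Te_k.$$

Then $c_k=0$ and $(X_{JJ})^Tc_J=(X^Tv)_J\ge0$, so $c\ge0$. This means that $g_{kj}/g_{kk}\le v_j/v_k$ for all $j$, and (11) follows. ∎

*Remark 3* If $B^+$ is an M-matrix, (11) gives $E(A)\le n\beta(B^+)$. The bounds for B-Nekrasov matrices in Theorem 2 of [12] and Theorem 4 of [15] are upper estimates of $(n-1)\beta(B^+)$, as their proofs show. The same holds for the bounds for B-matrices in [10] and [11]. So (10) never exceeds $n/(n-1)$ times any of them.

The first two examples show that the gain over $(n-1)\beta(B^+)$ is unbounded, both for growing and for fixed $n$.

*Example 1* The matrix $A=I+\frac2nee^T$ is B-Nekrasov with $B^+=I$, and for $n\ge4$ it is not an H-matrix. Here $(n-1)\beta(B^+)=n-1$. Since $A^{-1}$ is a Z-matrix with constant diagonal, $G$ is a multiple of $A$. Since $M^*\ge I$, we have $w=e$. Using $D=\mathrm{diag}(1,0,\dots,0)$ for the lower bound, we obtain

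$$\frac{3n-2}{n+2}\le\beta(A)\le E(A)=\frac{3n}{n+2}<3.$$

*Example 2* Let $A=\begin{pmatrix}1+\varepsilon&1\\0&1\end{pmatrix}$ with $0<\varepsilon<1$. Then $B^+=\mathrm{diag}(\varepsilon,1)$ and $(n-1)\beta(B^+)=1/\varepsilon$. On the other hand, $M^*=\mathrm{diag}(1+\varepsilon,1)$, $w=e$ and $E(A)=1+1/(1+\varepsilon)<2$.

*Example 3* For the matrix of Example 1 of [12], we have

$$A=\begin{pmatrix}60&20&20&30\\10&50&-20&10\\-60&0&60&-10\\30&30&20&40\end{pmatrix},\qquad X=\begin{pmatrix}1&0&-\frac2{15}&-\frac{23}{63}\\[2pt]-\frac1{17}&1&0&-\frac{13}{63}\\[2pt]0&-\frac3{26}&1&-\frac{25}{126}\\[2pt]-\frac{12}{17}&-\frac9{13}&-\frac25&1\end{pmatrix},$$

and $w=(1,1,\frac{71}{60},1)^T$. The maximum in (10) is attained at the last row of $G$, which is proportional to $(3,3,2,4)$. Thus $E(A)=371/120<3.1$, whereas the bound reported in [12] is $4.5375$.

## 4 Newton's method for linear complementarity problems

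Newton's method for (1), also called the Newton-min method, starts from any $x^0\in\mathbb R^n$. Given $x^k$ and $y^k:=Ax^k+q$, it defines $x^{k+1}$ by

$$S_{k+1}:=\{i\mid x_i^k>y_i^k\},\qquad y_i^{k+1}=0\ \ (i\in S_{k+1}),\qquad x_i^{k+1}=0\ \ (i\notin S_{k+1}). \tag{12}$$

Equivalently, $x^{k+1}=x^k-A_D^{-1}r(x^k)$, where $d$ is the indicator vector of $S_{k+1}$.

An index may enter and leave the sets $S_k$ many times. To control this, we compare the iterates with the solutions of auxiliary M-matrix problems, whose supports can only shrink.

**Theorem 4** *Let the $n\times n$ matrix $A$ have a monotone splitting. For all $q$ and $x^0$, the method (12) reaches the solution of $LCP(A,q)$ in at most $(n+1)(n+2)/2+1$ steps.*

*Proof* Let $A=M+C$ be a monotone splitting, and put $q^k:=q+Cx^k$, so that $y^k=Mx^k+q^k$. From now on $k\ge1$. Then $x_i^ky_i^k=0$ for all $i$, and so $r(x^k)\le0$. By (5),

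$$q^{k+1}-q^k=-CA_D^{-1}r(x^k)\ge0. \tag{13}$$

Let $z^k$ solve $LCP(M,q^k)$, and let $U_k:=\{i\mid z_i^k>0\}$. By (4) and (13), $x^k\le z^k$ and $z^{k+1}\le z^k$. In particular, $U_{k+1}\subseteq U_k$.

We also have $S_{k+1}\subseteq U_k$. Indeed, if $i\in S_{k+1}$, then either $x_i^k>0$, or $x_i^k=0$ and $y_i^k<0$. In the first case $z_i^k>0$. In the second case, $z_i^k=0$ would give $(Mz^k+q^k)_i\le y_i^k<0$, because $z^k\ge x^k$ and $M$ is a Z-matrix. This is impossible.

Let us prove the following claim: *if $U_a=\dots=U_b=U$, where $s=|U|$ and $b=a+s+1$, then $x^b$ solves $LCP(A,q)$.*

Choose a vector $p$ that is positive on $U$, vanishes outside $U$, and satisfies $(Mp)_i>0$ for $i\in U$. List $U$ as $i_1,\dots,i_s$ in nonincreasing order of $z_i^b/p_i$. We show by induction that

$$\{i_1,\dots,i_j\}\subseteq S_{a+j+1},\qquad j=0,\dots,s. \tag{14}$$

There is nothing to prove for $j=0$. Let $j\ge1$ and $k=a+j$, so that $\{i_1,\dots,i_{j-1}\}\subseteq S_k\subseteq U$. Put

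$$\mu:=z_{i_j}^b/p_{i_j}>0,\qquad h:=x^k-z^b+\mu p.$$

Since $(Mz^b)_i=-q_i^b$ on $U$ and $q^b\ge q^k$, we get

$$(Mh)_i=y_i^k+(q_i^b-q_i^k)+\mu(Mp)_i>y_i^k,\qquad i\in U. \tag{15}$$

Thus $(Mh)_i>0$ for $i\in S_k$. For $i\notin S_k$ we have $h_i\ge0$: either $i\notin U$ and $h_i=0$, or $i=i_l$ with $l\ge j$ and $h_i=\mu p_i-z_i^b\ge0$. So $M_Dh\ge0$, where $d$ is the indicator vector of $S_k$, and therefore $h\ge0$. For $i\in S_k$ it follows that $m_{ii}h_i\ge(Mh)_i>0$.

Now let $i=i_l$ with $l\le j$. If $i\in S_k$, then

$$x_i^k=h_i+(z_i^b-\mu p_i)>0=y_i^k.$$

Otherwise $l=j$ and $h_i=0$, and (15) gives $y_i^k<(Mh)_i\le0=x_i^k$. In both cases $i\in S_{k+1}$, which proves (14).

Taking $j=s$ gives $S_b=U$. Then $x^b$ and $z^b$ both vanish outside $U$ and satisfy $(Mx+q^b)_U=0$, so they are equal. Hence $r(x^b)=\min(z^b,Mz^b+q^b)=0$, and the claim holds.

By the claim, as long as the solution has not been reached, a set $U$ occurs at most $|U|+1$ times in the nested sequence $U_1\supseteq U_2\supseteq\cdots$. So at most $\sum_{s=0}^n(s+1)=(n+1)(n+2)/2$ iterates with $k\ge1$ precede the solution. ∎

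We can now complete the results of Section 2.

**Corollary 1** *Given a rational matrix $A$, one can decide in polynomial time whether it has a monotone splitting and, if it does, compute $M^*$ and $E(A)$ exactly.*

*Proof* Apply (12), starting from $0$, to the $n$ problems that define $X$ in (7). If a singular system appears or the bound of Theorem 4 is exceeded, then $A$ has no monotone splitting, by Lemma 1 (iii). Otherwise, test whether $X$ has a nonnegative inverse. If so, solve the $n$ problems (8) and test whether $M^*$ has a nonnegative inverse. By Theorem 2, these tests decide the question.

The problems (8) and the problem defining $w$ have M-matrices, so Theorem 4 applies to them with $C=0$. Each iterate solves a linear system formed directly from the data of its problem. Hence all numbers have polynomial size. ∎

Let us see that Theorem 4 is optimal up to a logarithmic factor. The construction uses chains that grow by one index per step and are repeatedly emptied. This idea comes from the deceleration lanes of Friedmann [9] and Fearnley [8]. Here all the resets must be driven by the single number $v^Tx$.

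**Theorem 5** *For every sufficiently large $n$, there are an $n\times n$ B-Nekrasov matrix $A$ and vectors $q$ and $x^0$ for which (12) takes at least $n^2/(100\log_2n)$ steps.*

*Proof* Put

$$m=\lfloor n/4\rfloor,\quad s=\lceil\log_2n\rceil,\quad \tau=\Big\lfloor\frac n{24s}\Big\rfloor\ge2,\quad L=2\tau-2,\quad \delta=\frac1{4sm},\quad \kappa=\frac8\delta.$$

*The problem.* We use $6s$ chains, labelled by the triples in $\{0,1,2\}\times\{1,\dots,s\}\times\{0,1\}$. For $1\le l\le m+1$, let $F_l$ consist of the $s$ chains $(l\bmod3,\,b,\,l_b)$, where $l_1,\dots,l_s$ are the binary digits of $l$. Any three consecutive sets $F_l$ are pairwise disjoint. Moreover, $F_{l'}\subseteq F_l\cup F_{l+1}$ only if $l'\in\{l,l+1\}$.

The indices are, in this order: $m$ *switches* $\alpha_l$; the nodes $(c,1),\dots,(c,L)$ of each chain $c$; $m$ *gates* $\gamma_l$; and $n-2m-6sL\ge1$ idle indices. Let

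$$t=v^Tx:=\sum_{l=1}^m\kappa^lx_{\gamma_l}.$$

We define $A$ and $q$ through the *scores* $\varphi:=x-(Ax+q)$:

$$\varphi_{\alpha_l}=\delta\Big(1-\frac t{\kappa^{l-1}}\Big),\qquad \varphi_{\gamma_l}=\frac12-s+\sum_{c\in F_l}x_{c,L},$$

$$\varphi_{c,1}=1+\sum_{l:\ c\notin F_l\cup F_{l+1}}x_{\alpha_l},\qquad \varphi_{c,j}=x_{c,j-1}\quad(2\le j\le L).$$

Idle indices have score $-1$. Then $A=M+uv^T$, where $u\ge0$ and $M$ is a lower triangular Z-matrix with unit diagonal.

A set $S$ of *active* indices determines a unique point, with $x_i=\varphi_i$ on $S$ and $x_i=0$ elsewhere. The next set in (12) consists of the indices with positive score. If $t$ is treated as a parameter, the formulas determine $x$ recursively and give an affine function $f(t)=v^Tx$. The true value of $t$ is the unique fixed point of $f$.

Suppose that the active nodes of a chain $c$ form an initial segment. They all have the value $\lambda_c:=\varphi_{c,1}$. If $\lambda_c>0$, the segment gains one node, unless the chain is complete. If $\lambda_c<0$, the chain is emptied.

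*The iterates.* For $1\le l\le m-1$ and $0\le j\le\tau-1$, let $S_{l,j}$ consist of:

- the switches $\alpha_{l+1},\dots,\alpha_m$;
- all nodes of the chains in $F_l$, the first $\min\{\tau+j,L\}$ nodes of the chains in $F_{l+1}$, and the first $j$ nodes of every other chain (note that $j<L$);
- the gate $\gamma_l$, and also $\gamma_{l+1}$ if $j=\tau-1$.

Let $x^0$ be the point of $S_{1,0}$. We show that the method visits these sets in lexicographic order.

First let $j\le\tau-2$. For $0\le t\le\kappa^l$, the active switches have values in $[0,\delta]$, so $1\le\lambda_c\le1+\frac1{4s}$ for every chain. A gate whose chains are all complete has score in $[\frac12,\frac34]$. Every other gate has score at most

$$\frac12-s+(s-1)\Big(1+\frac1{4s}\Big)<0. \tag{16}$$

Thus $f$ maps $[0,\kappa^l]$ into $[\frac12\kappa^l,\frac34\kappa^l]$, and the fixed point lies in the latter interval. The switches with positive score are therefore $\alpha_{l+1},\dots,\alpha_m$. Every incomplete chain gains a node. The gates with positive score are $\gamma_l$ and, exactly when $j=\tau-2$, $\gamma_{l+1}$. So the next set is $S_{l,j+1}$.

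Now let $j=\tau-1$. For $0\le t\le\kappa^{l+1}$, the switches $\alpha_{l+2},\dots,\alpha_m$ have values in $[0,\delta]$, and $x_{\alpha_{l+1}}\in[-8,\delta]$. Hence $-7\le\lambda_c\le1+\frac1{4s}$ for every chain. The chains of $F_{l+1}\cup F_{l+2}$ do not depend on $\alpha_{l+1}$, so they have $\lambda_c\ge1$. It follows that

$$\tfrac12\le x_{\gamma_{l+1}}\le\tfrac34,\qquad -\tfrac14\kappa\le-8s\le x_{\gamma_l}\le\tfrac34.$$

Thus $f$ maps $[0,\kappa^{l+1}]$ into $[\frac14\kappa^{l+1},\kappa^{l+1})$, and the fixed point lies there. The switches with positive score are now $\alpha_{l+2},\dots,\alpha_m$, and $x_{\alpha_{l+1}}\le\delta-2$.

Consequently, every chain outside $F_{l+1}\cup F_{l+2}$ has $\lambda_c\le m\delta-1<0$ and is emptied. The chains of $F_{l+1}$ remain complete, and those of $F_{l+2}$ reach length $\tau$. Every gate other than $\gamma_{l+1}$ has a chain with $x_{c,L}\le0$, so its score is negative by (16). For $l\le m-2$, the next set is therefore $S_{l+1,0}$.

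At the point of each $S_{l,j}$, a chain of $F_{l+2}$ has an inactive node $i$ with positive score, which means that $(Ax+q)_i<0$. So none of these points is the solution. The number of steps is at least $(m-1)\tau$, which is asymptotic to $n^2/(96\log_2n)$.

*Passing to a B-Nekrasov matrix.* At the points above, the only scores that vanish are those of nodes $(c,j)$ whose predecessor is inactive. Subtract $\varepsilon>0$ from every $\varphi_{c,j}$ with $j\ge2$, and replace $v$ by $v+\varepsilon e$. The vanishing scores become $-\varepsilon$, and for small $\varepsilon$ all the others keep their signs. So the same sets are visited, no ties occur, and $v>0$.

Let $V=\mathrm{diag}(v_i)$. Replacing $A$, $q$, $x^0$ by $VAV^{-1}$, $Vq$, $Vx^0$ does not change the sets in (12). The new matrix is $M'+(Vu)e^T$, where $M'=VMV^{-1}$ is a lower triangular Z-matrix with unit diagonal. Every row of $M'$ has an off-diagonal zero, because the last index is idle. Hence $r^+=Vu$ and $B^+=M'$ in (3). Finally, $h_i(M')=0$ for all $i$, so the new matrix is B-Nekrasov. ∎

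We do not know whether the logarithmic gap between Theorems 4 and 5 can be closed.

*Remark 4* Consider a Markov decision process with $n$ states and discount factor $0\le\gamma<1$. In each state, one either continues according to a stochastic matrix $P$ or restarts from a fixed distribution $\nu$. With reward vectors $c$ and $c'$, the value $\xi$ satisfies

$$\xi=\max\big(c+\gamma P\xi,\ c'+\gamma(\nu^T\xi)e\big).$$

In the variable $x=(I-\gamma e\nu^T)\xi-c'$, this is a linear complementarity problem with matrix

$$(I-\gamma P)(I-\gamma e\nu^T)^{-1}=(I-\gamma P)+\gamma e\nu^T.$$

The right-hand side is a rank-one splitting, and (12) is Howard's policy iteration with ties resolved in favour of restarting. By Theorem 4, it finds the value in at most $(n+1)(n+2)/2+1$ steps for every $\gamma$. In contrast, the polynomial bound of [14] for general discounted processes grows with $1/(1-\gamma)$.
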